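# The Law of Trained Weights in Infinitely Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eguchi and Amaba treated the neuron number of a wide network as a time and proved that the energy of the parameters is conserved in training. We connect $m$ such units in series, obtaining a residual network of fixed width with branches scaled by $m^{-1/2}$. The blocks are assumed to be smooth, centered and bounded in the hidden state, as are pre-normalized blocks with the usual smooth activations. All blocks are trained by gradient flow on a fixed finite data set from an i.i.d. Gaussian initialization. The tangent kernel need not freeze as $m\to\infty$. First, we identify the limit of training: a stochastic differential equation with an anticipating drift. Second, we prove that at each fixed training time the law of all weights is contiguous to the initial law, with an explicit limiting density. Thus every property that holds initially with probability tending to one is conserved, and the limiting cumulative sums are Itô processes. Third, for non-degenerate blocks and attainable labels having a density, we compare the end of training with the noiseless Bayesian posterior. Runs that interpolate within a bounded distance have the same asymptotically negligible events as posterior samples. Such runs have non-vanishing probability, and asymptotically full probability when the state is scalar.

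**Keywords:** Residual networks · Cumulative sums · Contiguity · Bayesian posterior

## 1 Introduction

Much of what is known about the training of large networks comes from scaling limits. In the neural-tangent-kernel (NTK) limit, individual parameters barely move and the model becomes linear (Jacot et al. [11], Lee et al. [14]). Eguchi and Amaba [9] studied this limit through cumulative sums of parameters over the neurons. They proved that the sums are tight and that the energy of the parameters is conserved. They also observed that post-neuronal sums move while pre-neuronal sums do not, and they asked for the limiting dynamics.

In a residual network, the index of a unit is an actual time, namely the depth. With independent weights and the same scale $m^{-1/2}$, the untrained network converges to an Itô equation driven by cumulative sums (Peluchetti–Favaro [20], Marion et al. [17]). Training destroys the independence on which this limit rests, since every weight comes to depend on all later layers. Cohen et al. [7] were led by experiments to the hypothesis that the noise in trained weights still comes from an Itô process. A related empirical proposal is that trained networks resemble samples from the Bayesian posterior (Mingard et al. [18]). Both proposals concern the *law* of the trained weights.

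In this paper we study that law as the depth tends to infinity, for smooth blocks, fixed width and fixed data. We identify the limiting dynamics (Theorem 1). We then show that energy conservation is one case of a general fact: in a fixed training time, no asymptotically negligible event acquires positive probability (Theorem 2). The Itô property follows. Under a non-degeneracy condition and for labels with a density, the runs that interpolate within a bounded distance have exactly the same negligible events as the posterior (Theorem 3). For a scalar state, every strictly increasing data set is fitted in this way (Theorem 4).

## 2 Related Works

**Training Limits of Deep Residual Networks.** For branches of scale $\alpha/m$, Chizat [5] proved convergence of training to deterministic differential equations when $\alpha=1$ and when $1\ll\alpha\ll\sqrt m$. Chaintron et al. [4] also let the state dimension grow. We treat the endpoint $\alpha=\sqrt m$ at fixed dimension, where the noise of the initialization survives. For mean-field residual networks, convergence to zero loss from a small initial loss was shown by Barboni et al. [2].

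**Gradient Flow from a Brownian Control.** The closest work is Gassiat–Suciu [10]. They construct this flow for finitely many linearly controlled vector fields, study its discretizations, and prove convergence in the elliptic and step-two nilpotent cases. Theorem 1 is a counterpart for blocks that are nonlinear in their parameters, where the noise is infinite-dimensional. Theorems 2 and 3 address a different question, the law of the trained weights. The type of Łojasiewicz inequality used for Theorem 4 is theirs. The additional difficulty here is that ellipticity degenerates when data points approach each other.

**Transformations of Gaussian Measures.** Absolute continuity under anticipating shifts goes back to Ramer [21] and Kusuoka [13], whose cut-off idea we use in Lemma 3. The flow theorems of Cruzeiro [8] and Ambrosio–Figalli [1] assume exponential integrability, which we do not need. We remove the noise by its stochastic flow, as in Ocone–Pardoux [19]. The finite-dimensional density along a gradient flow was used for generalization bounds by Clerico et al. [6]. Bardsley et al. [3] design optimization procedures for posterior sampling in function space, whereas we study unmodified training.

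## 3 Our Contribution

We consider the residual network

$$X_0=x\in\mathbb R^d,\qquad X_k=X_{k-1}+\frac1{\sqrt m}\,\phi(X_{k-1},\theta_k),\quad k=1,\dots,m,$$

with $\theta_k\in\mathbb R^p$, and write $X_k(x;\theta)$ for its hidden states. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$ and $\gamma_m=\gamma^{\otimes m}$. We assume the following throughout.

**(A)** The block $\phi(z,w)$ is smooth. It and each of its partial derivatives are bounded by a polynomial in $|w|$, uniformly in $z$. Moreover $\int\phi(z,w)\gamma(\mathrm dw)=0$.

The basic example has one pre-normalized neuron per layer:

$$\phi(z,w)=b\,\sigma(a\cdot\hat z+a_0),\qquad \hat z=\frac z{\sqrt{1+|z|^2}},\qquad w=(a_0,a,b). \tag{1}$$

Here $\sigma$ is smooth with polynomially bounded derivatives, for example softplus, GELU or tanh. Blocks with several neurons and pre-normalized attention blocks also satisfy (A). For such $\sigma$, the wide network of [9] is the special case with state $(x,f)$ and block $(0,b\sigma(a\chi(x)+a_0))$, where $\chi$ is smooth, compactly supported and equal to the identity on the inputs.

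Fix inputs $\mathbf x=(x_1,\dots,x_n)$ and a surjective linear readout $\Pi$. All maps, including $\phi$ and $\Pi$, act on $n$-tuples componentwise. For the label vector $y\in\mathbb R^N$, put

$$F(\theta)=\Pi X_m(\mathbf x;\theta),\qquad \ell(\mathbf z)=\tfrac12|\Pi\mathbf z-y|^2,\qquad L(\theta)=\tfrac12|F(\theta)-y|^2 .$$

Training is the flow $\dot\theta=-\nabla L(\theta)$ with $\theta(0)\sim\gamma_m$. For a polynomial $g$ with $\int g\,\mathrm d\gamma=0$, define

$$W^{(m)}_{k/m}(g;t)=\frac1{\sqrt m}\sum_{j\le k}g(\theta_j(t)),\qquad X^{(m)}_{k/m}(x;t)=X_k(x;\theta(t)),$$

and interpolate linearly in the depth $s\in[0,1]$. The choices $g=a$ and $g=b$ give the processes $A^{(m)}$ and $B^{(m)}$ of [9].

To describe the limit, let $W$ be white noise on $[0,1]\times\mathbb R^p$ with intensity $\mathrm ds\otimes\gamma$, and put $W_s(g)=W(\mathbf 1_{[0,s]}\otimes g)$. The Itô equation

$$\Phi_s(x)=x+\int_0^s\!\!\int\phi(\Phi_{s'}(x),w)\,W(\mathrm ds',\mathrm dw) \tag{2}$$

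has a covariance with bounded derivatives of all orders. It therefore generates a continuous flow of smooth diffeomorphisms [12, Section 4.6]. For $\xi\in H=L^2(\mathrm ds\otimes\gamma;\mathbb R^p)$, put $h^\xi_s(z)=\int\partial_w\phi(z,w)\xi(s,w)\gamma(\mathrm dw)$ and define

$$X^\xi_s=\Phi_s\circ Y_s,\qquad \frac{\mathrm d}{\mathrm ds}Y_s=D\Phi_s(Y_s)^{-1}h_s^\xi(\Phi_s(Y_s)),\qquad Y_0=\mathrm{id}. \tag{3}$$

This adds the drift $h^\xi$ to (2) path by path, so $\xi$ may depend on all of $W$. Write

$$\mathbf X_s=X_s^\xi(\mathbf x),\qquad J_s=DX_1^\xi(\mathbf x)DX^\xi_s(\mathbf x)^{-1},\qquad \ell_s=\ell\circ X_1^\xi\circ(X_s^\xi)^{-1},$$

and let $\Theta(\mathbf z)=\int\partial_w\phi(\mathbf z,w)\partial_w\phi(\mathbf z,w)^\top\gamma(\mathrm dw)$ be the NTK of one block. The limiting loss $\mathcal L(\xi)=\ell(\mathbf X_1)$ has the gradient and tangent kernel

$$\nabla\mathcal L(\xi)(s,w)=\partial_w\phi(\mathbf X_s,w)^\top\nabla\ell_s(\mathbf X_s),\qquad \mathcal K(\xi)=\int_0^1\Pi J_s\Theta(\mathbf X_s)J_s^\top\Pi^\top\mathrm ds. \tag{4}$$

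Let $\xi_t$ solve $\dot\xi=-\nabla\mathcal L(\xi)$ with $\xi_0=0$. Its maximal interval of existence is $(-\zeta,\infty)$ for a random $\zeta\in(0,\infty]$.

**Theorem 1.** *As $m\to\infty$, jointly in law, uniformly in $s$ and locally uniformly in $t\ge0$ and $x$,*

$$X_s^{(m)}(x;t)\to X^{\xi_t}_s(x),\qquad W^{(m)}_s(g;t)\to W_s(g;t):=W_s(g)+\int_0^s\!\!\int\nabla g\cdot\xi_t\,\mathrm d\gamma\,\mathrm ds'.$$

For the block (1), the $(a_0,a)$-components of $\xi_t$ are odd in $b$ and its $b$-components are even in $b$. Hence the cumulative sum of any $g$ that is even in $b$ does not move. This includes the pre-neuronal sums, and also the energy at the scale of its fluctuations. For the network of [9] with smooth $\sigma$, the kernel is constant and we obtain

$$A_s(t)=A_s(0),\qquad B_s(t)=B_s(0)-s\sum_i\mathbf E[\sigma(ax_i+a_0)]\int_0^t\big(\mathrm e^{-\tau\mathcal K}r\big)_i\,\mathrm d\tau ,$$

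where $r$ is the initial residual.

In general the kernel moves. Take (1) with $d=1$, $\Pi=1$, a non-polynomial $\sigma$, and two inputs whose labels are in the reverse order. Then $\mathcal K(0)$ is positive definite. But $\inf_t\lambda_{\min}(\mathcal K(\xi_t))=0$, since otherwise the loss would tend to zero, which is impossible for increasing maps.

We turn to the law of the weights. Put $\psi=w\cdot\nabla_w\phi-\Delta_w\phi$. Let $\mathcal L^\varepsilon$ be the limiting loss for the block $\phi+\varepsilon\psi$ and the same noise $W$, and set

$$\mathcal D(\xi)=\partial_\varepsilon\mathcal L^\varepsilon(\xi)\big|_{\varepsilon=0}-\int_0^1\operatorname{tr}\big(\Theta(\mathbf X_s)\nabla^2\ell_s(\mathbf X_s)\big)\mathrm ds,\qquad \Lambda_t=\mathbf 1_{\{\zeta>t\}}\exp\Big(-\int_0^t\mathcal D(\xi_{-\tau})\,\mathrm d\tau\Big).$$

**Theorem 2.** *Fix $t\ge0$.*

(i) *The law of $\theta(t)$ has a density $\Lambda_t^{(m)}$ with respect to $\gamma_m$. Under $\gamma_m$, these densities are uniformly integrable and converge in law to $\Lambda_t$. In particular the trained laws are contiguous to the initial ones: for all Borel sets $A_m\subset\mathbb R^{mp}$,*
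$$\gamma_m(A_m)\to0\quad\Longrightarrow\quad\mathbf P(\theta(t)\in A_m)\to0 .$$

(ii) *The pair $(W(\cdot\,;t),X^{\xi_t})$ has the law that $(W,\Phi)$ has under $\Lambda_t\,\mathrm d\mathbf P$. If $\int g^2\mathrm d\gamma=1$, then in its own filtration $W(g;t)$ is a Brownian motion plus $\int_0^\cdot\beta_s\mathrm ds$, with $\beta$ adapted and $\int_0^1\beta_s^2\mathrm ds<\infty$ almost surely.*

(iii) *Suppose that $w=(w',w'')$ and that $\phi(z,w',\cdot)$ has Gaussian mean zero for all $z,w'$. Then the total variation distance between the laws of $(\theta'_k(t))_{k\le m}$ and $(\theta'_k(0))_{k\le m}$ tends to zero.*

No regularity of $A_m$ is required in (i). Energy conservation is the case where $A_m$ is the event that the empirical variance of some type of parameter deviates from $1$. Statement (i) does not follow from the smallness of the displacement: rounding the weights to a grid of mesh $m^{-1/2}$ moves them by the same order as training does, and produces a singular law. By (ii), the trained hidden states are obtained by applying the Itô solution map of (2) to the trained cumulative sums. For the block (1), statement (iii) says that no test based on the pre-neuronal weights alone can asymptotically detect that training took place.

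For the end of training we need one more assumption.

**(N)** The inputs are distinct, and $\Theta(\mathbf z)$ is positive definite whenever the components of $\mathbf z$ are distinct.

The condition on $\Theta$ holds for (1) with a non-polynomial $\sigma$. Indeed, $z\mapsto\hat z$ is injective, and the ridge functions of such a $\sigma$ span a dense set of continuous functions on compact sets [15].

Let $\mathcal Z$ be the connected component containing $\mathbf x$ in the space of $n$-tuples of distinct points. We call the labels in $\mathcal Y=\Pi\mathcal Z$ *attainable*. For $d\ge2$, Lebesgue-almost all labels are attainable. For $d=1$ and $\Pi=1$, they are the labels ordered like the inputs.

Let $E_{m,R}$ be the event that $\sup_{t\ge0}|\theta(t)-\theta(0)|\le R$ and that $\theta(t)$ converges to a point $\theta(\infty)$ with $F(\theta(\infty))=y$. The *Bayesian posterior* $\pi_m(\cdot\mid y)$ is any regular conditional distribution of $\gamma_m$ given $F=y$.

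**Theorem 3.** *Assume (N).*

(i) *For every $y\in\mathcal Y$,*
$$\lim_{R\to\infty}\liminf_{m\to\infty}\mathbf P(E_{m,R})=\lim_{R\to\infty}\limsup_{m\to\infty}\mathbf P(E_{m,R})=\mathbf P\Big(\sup_{t\ge0}\|\xi_t\|<\infty\Big)>0 .$$

(ii) *Let $y$ be independent of $\theta(0)$, with a density $q$ concentrated on $\mathcal Y$. For Borel sets $A_m\subset\mathbb R^{mp}$, the following are equivalent:*

- (a) $\mathbf E[\pi_m(A_m\mid y)]\to0$;
- (b) $\mathbf P(E_{m,R},\ \theta(\infty)\in A_m)\to0$ *for every $R$.*

*Both hold if $\gamma_m(A_m)\to0$.*

Since $y=F(\theta)$ at an interpolating point, the sets $A_m$ can express any joint property of the weights and the labels. For a scalar state, the restriction to $E_{m,R}$ can be removed.

**Theorem 4.** *Assume (N), $d=1$ and $\Pi=1$. For every $y\in\mathcal Y$, we have $\sup_{t\ge0}\|\xi_t\|<\infty$ almost surely. Consequently the depth-$m$ flow converges to zero loss with probability tending to one. For labels as in Theorem 3(ii), condition (a) is equivalent to $\mathbf P(\theta(\infty)\text{ exists and lies in }A_m)\to0$.*

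## 4 Conclusion

We identified the limit of training for residual networks at the scale $m^{-1/2}$. Although the dynamics is nonlinear, in fixed time it conserves every asymptotically sure property of the initialization. Under the assumptions of Theorem 3, its interpolating end points share their asymptotically sure properties with the Bayesian posterior.

The results do not say that the two laws are close, and they give no rates. They do not cover ReLU or a growing sample size. For $d\ge2$, we proved only that interpolation has positive probability.

## A Proof of Theorems 1–4

We write $\theta=\theta(0)$ and $\langle w\rangle=1+|w|$. Constants $C,c$ do not depend on $m$ and may change from line to line. Since $\frac{\mathrm d}{\mathrm dt}L=-|\dot\theta|^2$, we have

$$|\theta(t)-\theta(t')|^2\le|t-t'|\,L(\theta)\qquad(t,t'\ge0), \tag{5}$$

so the flow exists for all positive times.

### A.1 Estimates Around the Initialization

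Proposition 1 and Lemma 1 hold for every block satisfying (A). We state them for $\phi$ and use them for the enlarged block

$$\tilde\phi\big((\mathbf z,\varepsilon),w\big)=\big(\phi(\mathbf z,w)+\sin\varepsilon\;\psi(\mathbf z,w),\ 0\big)$$

on $\mathbb R^{nd+1}$. It satisfies (A) by Gaussian integration by parts. Setting $\varepsilon=0$ recovers $\phi$, and the derivative in $\varepsilon$ gives the first term of $\mathcal D$.

**Proposition 1.** *Put $\Phi^{(m)}_k=X_k(\cdot\,;\theta)$ and $\Omega_m=\{\max_k|\theta_k|\le\log m\}$.*

(i) *$X^{(m)}(\cdot\,;0)\to\Phi$ in law in $C([0,1];C^\infty(\mathbb R^d))$, jointly with $W^{(m)}(g;0)\to W(g)$ for all $g$.*

(ii) *For large $m$, every $\Phi_k^{(m)}$ is a diffeomorphism on $\Omega_m$, and the variables*
$$M_m=\mathbf 1_{\Omega_m}\max_k\sup_x\frac{|D\Phi^{(m)}_k(x)^{-1}|}{1+|x|}$$
*are tight.*

*Proof.* (i) Each $\partial^\alpha\Phi^{(m)}_k(x)$ is a martingale in $k$. For $|\alpha|\geq1$, its increment is $m^{-1/2}$ times the sum of a term linear in $\partial^\alpha\Phi^{(m)}_{k-1}$ and a polynomial in derivatives of lower positive order. The coefficients are bounded by $C\langle\theta_k\rangle^c$. Burkholder's inequality, Grönwall's inequality and induction on $|\alpha|$ give, for every $r\ge2$ and uniformly in $x$,

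$$\mathbf E\max_k|\partial^\alpha(\Phi^{(m)}_k-\mathrm{id})(x)|^r\le C,\qquad \mathbf E|\partial^\alpha(\Phi^{(m)}_k-\Phi^{(m)}_l)(x)|^r\le C\Big(\frac{|k-l|}m\Big)^{r/2}.$$

Sobolev's embedding and Kolmogorov's criterion give tightness.

Finitely many trajectories and cumulative sums form a Markov chain. Its increments are centered, their third moments are $O(m^{-3/2})$, and their covariance is $m^{-1}$ times a fixed matrix function of class $C_b^2$. Such a chain converges to the unique driftless diffusion with that covariance [22, Sections 5.2–5.3 and Theorem 11.2.3]. This is the diffusion given by (2) and $W$.

(ii) On $\Omega_m$ and for large $m$, each layer is the identity plus a $\frac12$-Lipschitz map, hence a diffeomorphism. Put $U_k=m^{-1/2}\partial_z\phi(\Phi^{(m)}_{k-1}(x),\theta_k)$. On $\Omega_m$, the inverse Jacobian coincides with the solution of

$$Z_k=Z_{k-1}\big(I-U_k+U_k^2(I+U_k)^{-1}\mathbf 1_{\{|U_k|\le1/2\}}\big),\qquad Z_0=I.$$

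Here $U_k$ is a martingale difference, and the last term is at most $Cm^{-1}\langle\theta_k\rangle^c$. The same two inequalities give $\mathbf E\max_k|Z_k|^r\le C$, uniformly in $x$.

On $\Omega_m$ we have $\partial Z_k=-Z_k(\partial D\Phi_k^{(m)})Z_k$. Sobolev's embedding with $r>d$ therefore bounds $\mathbf E[\mathbf 1_{\Omega_m}\max_k\sup_Q|Z_k|^r]$ uniformly over unit cubes $Q$. Summing over cubes with weight $(1+|x|)^{-r}$ gives $\mathbf E M_m^r\le C$. ∎

Let $\mathcal C\subset H$ consist of the continuous functions $\eta(s,w)$ of polynomial growth in $w$. By the theorems of Prokhorov and Skorokhod and the law of large numbers, every sequence of depths has a subsequence and a coupling on which, almost surely:

- the convergences in Proposition 1(i) hold;
- $\Omega_m$ occurs for all large $m$, and $M_m$ is bounded;
- $m^{-1}\sum_k\delta_{(k/m,\theta_k)}\to\mathrm ds\otimes\gamma$ against all continuous functions of polynomial growth.

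It suffices to prove our assertions along such subsequences, and we work on this coupling. Constants in pathwise estimates may depend on the realization.

The bound on $M_m$ passes to $\Phi$. Also, each derivative of $h_s^\xi$ is bounded by $C\|\xi(s,\cdot)\|_{L^2(\gamma)}$. Thus the vector field in (3) is smooth and has linear growth with an integrable coefficient, so it generates diffeomorphisms. By the usual differentiation of an ordinary differential equation in its control, $\xi\mapsto\mathbf X_1$ is smooth with derivatives bounded on balls of $H$. Variation of constants gives (4). Hence $\xi_t$ is unique and exists as long as it is bounded. By the analogue of (5), it exists for all $t\ge0$.

For $\eta\in\mathcal C$, put $\iota_m\eta=(m^{-1/2}\eta(k/m,\theta_k))_k\in\mathbb R^{mp}$. Then $\iota_m\eta\cdot\iota_m\eta'\to\langle\eta,\eta'\rangle_H$. For a bounded sequence $u^{(m)}\in\mathbb R^{mp}$, write $u^{(m)}\rightharpoonup\xi$ if $u^{(m)}\cdot\iota_m\eta\to\langle\xi,\eta\rangle_H$ for all $\eta\in\mathcal C$. By a diagonal argument and the Riesz theorem, every bounded sequence has a subsequence that converges in this sense.

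Two applications of the Cauchy–Schwarz inequality give, for any set $I$ of layers,

$$m^{-1/2}\sum_{k\in I}\langle\theta_k\rangle^c|u_k|\le C|u|\,(|I|/m)^{1/4}. \tag{6}$$

Approximating $\mathbf 1_{[0,s]}$ by continuous functions, we deduce that $u^{(m)}\rightharpoonup\xi$ implies

$$m^{-1/2}\sum_{k\le ms}\eta(k/m,\theta_k)\cdot u_k^{(m)}\to\int_0^s\!\!\int\eta\cdot\xi\,\mathrm d\gamma\,\mathrm ds'\quad\text{uniformly in }s. \tag{7}$$

**Lemma 1.** *Fix $R>0$, $j\ge1$ and a ball of inputs. For large $m$, on this ball, the $C^j$-norm of $X_k(\cdot\,;\theta+u)$ and the inverse of its Jacobian are bounded uniformly in $m$, $k$ and $|u|\le R$. If $u^{(m)}\rightharpoonup\xi$, then $X_{\lfloor ms\rfloor}(\cdot\,;\theta+u^{(m)})\to X^\xi_s$ in $C^j$ on this ball, uniformly in $s$.*

*Proof.* Put $V_k=m^{-1/2}\big(\phi(\cdot,\theta_k+u_k)-\phi(\cdot,\theta_k)\big)$. Its global $C^j$-norm is at most $\epsilon_k:=Cm^{-1/2}\langle\theta_k\rangle^c|u_k|$. We have $\sum_k\epsilon_k\le C$ by (6), and $\max_k\epsilon_k\le Cm^{-1/2}(\log m)^c$.

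Write $X_k(\cdot\,;\theta+u)=\Phi_k^{(m)}\circ Y^{(m)}_k$. Then

$$Y^{(m)}_k=S_k\circ Y^{(m)}_{k-1},\qquad S_k=(\Phi^{(m)}_k)^{-1}\circ\big(\Phi^{(m)}_k+V_k\circ\Phi^{(m)}_{k-1}\big).$$

The point $S_k(x)$ is the value at $\tau=1$ of the solution of

$$z'(\tau)=D\Phi^{(m)}_k(z(\tau))^{-1}V_k(\Phi^{(m)}_{k-1}(x)),\qquad z(0)=x .$$

Hence $1+|S_k(x)|\le\mathrm e^{M_m\epsilon_k}(1+|x|)$, and all $Y_k^{(m)}$ map the given ball into one fixed ball. On any fixed ball, $\Phi_k^{(m)}$ and $(D\Phi_k^{(m)})^{-1}$ are bounded with all derivatives. The same equation therefore gives $\|S_k-\mathrm{id}\|_{C^j}\le C\epsilon_k$ there, and

$$S_k(x)=x+m^{-1/2}D\Phi^{(m)}_k(x)^{-1}\partial_w\phi(\Phi_{k-1}^{(m)}(x),\theta_k)u_k+O\big(\epsilon_k^2+m^{-1/2}\langle\theta_k\rangle^c|u_k|^2\big). \tag{8}$$

The errors in (8) sum to $o(1)$.

The chain rule, induction on the order and Grönwall's inequality now bound $\|Y_k^{(m)}\|_{C^j}$. They also give $\|Y^{(m)}_k-Y^{(m)}_l\|_{C^j}\le C\sum_{l<i\le k}\epsilon_i$. Since $|DS_k^{-1}|\le1+C\epsilon_k$, the inverse Jacobians are bounded. This proves the first assertion.

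As $j$ is arbitrary, (6) and the Arzelà–Ascoli theorem show that every subsequence of $Y^{(m)}_{\lfloor ms\rfloor}$ has a further subsequence converging in $C^j$, uniformly in $s$, to a continuous limit $Y_s$. Sum (8) and apply (7) to the rows of $D\Phi_s(Y_s)^{-1}\partial_w\phi(\Phi_s(Y_s),w)$. This shows that $Y$ solves (3), whose solution is unique. ∎

Put $\mathcal NL(\vartheta)=\vartheta\cdot\nabla L(\vartheta)-\Delta L(\vartheta)$. We denote by $\|\cdot\|_2$ the Euclidean norm of an array of derivatives.

**Lemma 2.** *Fix $R>0$.*

(i) *For large $m$, the quantities $|F|$, $\|DF\|_2$, $\|D^2F\|_2$ and $|\mathcal NL|$ are bounded on the ball $B(\theta,R)$, uniformly in $m$.*

(ii) *If $u^{(m)}\rightharpoonup\xi$, then at the points $\theta+u^{(m)}$,*
$$|\nabla L-\iota_m\nabla\mathcal L(\xi)|\to0,\qquad DF\,DF^\top\to\mathcal K(\xi),\qquad\mathcal NL\to\mathcal D(\xi).$$

(iii) *Under (N), $\liminf_m\inf_{B(\theta,R)}\lambda_{\min}(DF\,DF^\top)>0$ and $\inf_{\|\xi\|\le R}\lambda_{\min}(\mathcal K(\xi))>0$.*

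*Proof.* At the parameter $\theta+u$, let $\mathbf X_k=X_k(\mathbf x)$, let $G_k$ be the map computed by layers $k+1,\dots,m$, and let $\ell_k=\ell\circ G_k$. A subscript $k$ on $\phi$ or $\psi$ means evaluation at $(\mathbf X_{k-1},\theta_k+u_k)$. Since $G_k=X_m\circ X_k^{-1}$, Lemma 1 bounds $DG_k(\mathbf X_k)$ and $D^2G_k(\mathbf X_k)$. In case (ii), it also gives their uniform convergence. We have

$$\partial_{\theta_j}\mathbf X_k=m^{-1/2}DX_k(\mathbf x)DX_j(\mathbf x)^{-1}\partial_w\phi_j\quad(j\le k),\qquad\partial_{\theta_k}F=m^{-1/2}\,\Pi\, DG_k(\mathbf X_k)\,\partial_w\phi_k. \tag{9}$$

The map $G_k$ does not depend on $\theta_j$ for $j\le k$. Differentiating the second identity and using the first gives

$$|\partial_{\theta_j}\partial_{\theta_k}F|\le Cm^{-1}\langle\theta_j\rangle^c\langle\theta_k\rangle^c+C\,\mathbf 1_{\{j=k\}}m^{-1/2}\langle\theta_k\rangle^c .$$

Summing squares bounds $\|DF\|_2$ and $\|D^2F\|_2$. From $L=\ell_k(\mathbf X_{k-1}+m^{-1/2}\phi_k)$ we also obtain

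$$\mathcal NL=\frac1{\sqrt m}\sum_k\nabla\ell_k(\mathbf X_k)\cdot\psi_k-\frac1m\sum_k\operatorname{tr}\big(\partial_w\phi_k^\top\,\nabla^2\ell_k(\mathbf X_k)\,\partial_w\phi_k\big). \tag{10}$$

The first term is exactly the $\varepsilon$-derivative at $0$ of the loss of the network with block $\tilde\phi$. By Lemma 1 it is bounded, and in case (ii) it converges to $\partial_\varepsilon\mathcal L^\varepsilon(\xi)|_{\varepsilon=0}$. The second term is bounded by $Cm^{-1}\sum_k\langle\theta_k\rangle^c$. This proves (i).

Replacing $\theta_k+u_k$ by $\theta_k$ changes the array $(m^{-1/2}\partial_w\phi_k)_k$ by $O(m^{-1/2}(\log m)^c)$ in Euclidean norm. The rest of (ii) follows from (9), (10) and the convergence of the empirical measure.

The map $X_s^\xi$ is injective, so the components of $\mathbf X_s$ are distinct. Under (N), $\mathcal K(\xi)$ is therefore positive definite for every $\xi$. If the first claim in (iii) failed along a sequence $u^{(m)}$, a subsequence with $u^{(m)}\rightharpoonup\xi$ would contradict (ii). The second claim follows from the first with radius $R+1$, by taking $u^{(m)}=\iota_m\xi$ for $\xi\in\mathcal C$ and using the density of $\mathcal C$. ∎

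### A.2 Proof of Theorem 1

**Proposition 2.** *Let $I\subset(-\zeta,\infty)$ be a compact interval containing $0$. For large $m$, the flow $\theta(t)$ exists on $I$, and $\sup_{t\in I}|\theta(t)-\theta-\iota_m\xi_t|\to0$.*

*Proof.* By (4), $\nabla\mathcal L(\xi_t)(s,w)$ is jointly continuous and bounded by $C\langle w\rangle^c$ for $t\in I$. Thus $\xi_t\in\mathcal C$, and $\iota_m\xi_t=-\int_0^t\iota_m\nabla\mathcal L(\xi_\tau)\mathrm d\tau$ is Lipschitz in $t$, uniformly in $m$.

Choose $R>1+\sup_{m,\,t\in I}|\iota_m\xi_t|$. By Lemma 2(i), $\nabla L$ is $C$-Lipschitz on $B(\theta,R)$. As long as $d_m(t)=|\theta(t)-\theta-\iota_m\xi_t|$ is at most $1$, we have

$$d_m(t)\le\Big|\int_0^t\big(Cd_m(\tau)+e_m(\tau)\big)\mathrm d\tau\Big|,\qquad e_m(\tau)=|\nabla L(\theta+\iota_m\xi_\tau)-\iota_m\nabla\mathcal L(\xi_\tau)| .$$

By Lemma 2, $e_m\to0$ pointwise and boundedly. Grönwall's inequality shows that, for large $m$, $d_m$ never reaches $1$, and that it tends to zero uniformly. ∎

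Consequently $\theta(t_m)-\theta\rightharpoonup\xi_t$ whenever $t_m\to t$ in $I$. Lemma 1 gives the convergence of the hidden states. For $u=\theta(t)-\theta$, Taylor's formula gives

$$W_s^{(m)}(g;t)=W_s^{(m)}(g;0)+m^{-1/2}\sum_{k\le ms}\nabla g(\theta_k)\cdot u_k+O\big(m^{-1/2}(\log m)^c\big).$$

Now (7) completes the proof. ∎

### A.3 Proof of Theorem 2

(i) The time-$t$ map of the flow is a diffeomorphism onto the open set $O_t$ of points whose backward trajectory exists for time $t$. Its Jacobian determinant is $\exp(-\int_0^t\Delta L)$, and $\frac{\mathrm d}{\mathrm dt}\frac12|\theta(t)|^2=-\theta(t)\cdot\nabla L$. A change of variables gives

$$\Lambda^{(m)}_t(\theta)=\mathbf 1_{O_t}(\theta)\exp\Big(-\int_0^t\mathcal NL(\theta(-\tau))\,\mathrm d\tau\Big).$$

Since $\Lambda_t^{(m)}$ is the density of $\theta(t)$,

$$\mathbf E\big[\Lambda^{(m)}_t;\ \Lambda^{(m)}_t>\lambda\big]=\mathbf P\Big(-\int_0^t\mathcal NL(\theta(\tau))\,\mathrm d\tau>\log\lambda\Big).$$

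By (5) and Lemma 2(i), the integral on the right is tight. This proves uniform integrability, and hence contiguity.

On $\{\zeta>t\}$, Proposition 2, Lemma 2 and dominated convergence give $\Lambda_t^{(m)}\to\Lambda_t$. For the complement, put $\varrho_m=\sup_{0\le\tau\le t}|\theta(-\tau)-\theta|$, with $\varrho_m=\infty$ outside $O_t$. On $\{\zeta\le t\}$, the limiting backward trajectory is unbounded, so $\varrho_m\to\infty$ by Proposition 2. By the definition of the density and (5),

$$\mathbf E\big[\Lambda_t^{(m)};\ \zeta\le t\big]\le\mathbf P\big(tL(\theta)>R^2\big)+\mathbf E\big[\Lambda_t^{(m)};\ \zeta\le t,\ \varrho_m\le R\big].$$

The second term tends to zero by uniform integrability. The first is uniformly small for large $R$. Hence $\Lambda_t^{(m)}\to\Lambda_t$ in $L^1$ on the coupling.

(ii) For a bounded continuous functional $\Psi$,

$$\mathbf E\,\Psi\big(W^{(m)}(\cdot\,;t),X^{(m)}(\cdot\,;t)\big)=\mathbf E\big[\Psi\big(W^{(m)}(\cdot\,;0),X^{(m)}(\cdot\,;0)\big)\Lambda_t^{(m)}\big].$$

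Letting $m\to\infty$ gives the first assertion. A continuous process whose law is absolutely continuous with respect to Wiener measure is, in its own filtration, a Brownian motion plus the integral of an adapted, almost surely square-integrable drift [16, Theorem 7.11]. This gives the second assertion.

(iii) Let $H''\subset L^2(\gamma)$ consist of the functions whose mean in $w''$ vanishes. Polynomials are dense in $H''$, and the components of $\phi(z,\cdot)$ and $\psi(z,\cdot)$ belong to it. The flow of $\tilde\phi$ is therefore measurable with respect to $\{W(g):g\in H''\}$, and so is $\Lambda_t$.

Given $\delta>0$, choose a bounded continuous function $\Psi$ of finitely many $W_{s_i}(g_i)$, with polynomials $g_i\in H''$, such that $\mathbf E|\Lambda_t-\Psi|<\delta$. Let $\Psi_m$ be the same function of the $W^{(m)}_{s_i}(g_i;0)$. Then $\limsup_m\mathbf E|\Lambda^{(m)}_t-\Psi_m|\le\delta$.

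Keep $\theta'$ and resample $\theta''$ independently. The two resulting families of cumulative sums are uncorrelated. By the central limit theorem, they converge jointly to independent Gaussian vectors. The covariance of the two copies of $\Psi_m$ thus tends to zero, and this covariance equals $\operatorname{Var}(\mathbf E[\Psi_m\mid\theta'])$. It follows that

$$\limsup_m\mathbf E\big|\mathbf E[\Lambda_t^{(m)}\mid\theta']-1\big|\le2\delta .$$

Since $\mathbf E[\Lambda_t^{(m)}\mid\theta']$ is the density of $\theta'(t)$, the proof is complete. ∎

### A.4 Proof of Theorem 3

We use the following fact repeatedly. The residual $r=F-y$ satisfies $\dot r=-DF\,DF^\top r$. So, as long as $\|DF\|_2\le K$ and $DF\,DF^\top\succeq K^{-1}I$,

$$|r(t)|\le\mathrm e^{-(t-t_0)/K}|r(t_0)|,\qquad\int_{t_0}^t|\dot\theta|\,\mathrm d\tau\le K^2|r(t_0)| . \tag{11}$$

The same holds for the limiting flow.

*Proof of (i).* Put $\rho=\sup_{t\ge0}\|\xi_t\|$. If $\rho>R$, Proposition 2 shows that $E_{m,R}$ fails for large $m$.

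If $\rho\le R-1$, Lemma 2 provides a $K$ for which (11) applies to both flows within distance $R$ of their starting points. Choose $t_0$ at which the limiting residual is smaller than $1/(2K^2)$. Use Proposition 2 and Lemma 1 up to $t_0$, and (11) afterwards. This shows that $E_{m,R}$ holds for large $m$. Thus

$$\mathbf P(\rho\le R-1)\le\liminf_m\mathbf P(E_{m,R})\le\limsup_m\mathbf P(E_{m,R})\le\mathbf P(\rho\le R). \tag{12}$$

It remains to prove $\mathbf P(\rho<\infty)>0$. Write $y=\Pi\mathbf z$ with $\mathbf z\in\mathcal Z$. Then $\Phi_1^{-1}(\mathbf z)\in\mathcal Z$ by continuity of the flow. Join $\mathbf x$ to this point by a smooth path $\mathbf Y_s$ in $\mathcal Z$, and put

$$\xi^*(s,w)=\partial_w\phi(\Phi_s(\mathbf Y_s),w)^\top\,\Theta(\Phi_s(\mathbf Y_s))^{-1}D\Phi_s(\mathbf Y_s)\dot{\mathbf Y}_s .$$

By (3), $\mathcal L(\xi^*)=0$. By (11), gradient flows started near $\xi^*$ are bounded. Polynomials with rational coefficients are countable and dense in $H$. Hence there is a deterministic polynomial $\eta(s,w)$ such that the flow started at $\eta$ is bounded with positive probability.

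By the chain rule, replacing $\Phi$ by $X^\eta$ in (3) replaces $X^\xi$ by $X^{\eta+\xi}$. So it suffices to show that $X^\eta$ and $\Phi$ have equivalent laws. By the Itô–Wentzell formula, $X^\eta$ solves (2) with the additional drift

$$h^\eta_s(z)=\int\phi(z,w)\,\big(w\cdot\eta-\operatorname{div}_w\eta\big)(s,w)\,\gamma(\mathrm dw).$$

This is a deterministic square-integrable shift of $W$, and the Cameron–Martin theorem applies. ∎

Part (ii) requires a bound, independent of $m$, for the last stage of training, which takes infinite time. For $K\ge1$, let $\mathcal G_{m,K}$ be the set of $\vartheta\in\mathbb R^{mp}$ such that, throughout $B(\vartheta,2)$,

$$\|DF\|_2\le K,\qquad\|D^2F\|_2\le K,\qquad DF\,DF^\top\succeq K^{-1}I .$$

This set does not depend on the labels. Lemma 2 gives

$$\lim_{K\to\infty}\limsup_{m\to\infty}\mathbf P\big(B(\theta,R)\not\subset\mathcal G_{m,K}\big)=0\quad\text{for every }R. \tag{13}$$

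For fixed labels, training collapses the weights onto the level set $\{F=y\}$. The key step is to fix the *residual* instead. Training then becomes a small perturbation of the identity.

**Lemma 3.** *Put $\kappa=16\sqrt N K^5$. For $r\in\mathbb R^N$ with $|r|\le1/\kappa$, there are maps $T_r:\mathbb R^{mp}\to\mathbb R^{mp}$, jointly continuous in $(r,\vartheta)$, with the following properties.*

(i) *If $\vartheta\in\mathcal G_{m,K}$, the gradient flow from $\vartheta$ with labels $F(\vartheta)-r$ stays in $B(\vartheta,1)$ and converges to $T_r\vartheta$. Moreover $F(T_r\vartheta)=F(\vartheta)-r$.*

(ii) *The relative entropy satisfies $\mathrm{KL}\big((T_r)_\#\gamma_m\,\|\,\gamma_m\big)\le\kappa^2|r|^2$.*

*Proof.* We may assume that $\mathcal G_{m,K}$ is non-empty. For $\vartheta$ at distance less than $1$ from it, solve

$$\dot\vartheta_t=-DF(\vartheta_t)^\top r_t,\qquad\dot r_t=-\mathsf K(\vartheta_t)r_t,\qquad(\vartheta_0,r_0)=(\vartheta,r),$$

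where $\mathsf K=DF\,DF^\top$. Then $F(\vartheta_t)-r_t$ is constant, so this is the gradient flow in (i). By (11), it stays in $B(\vartheta,1)$ and converges to $\vartheta+\omega(\vartheta)$, where $|\omega|\le K^2|r|$.

With $r$ fixed, the derivatives $V_t=\partial\vartheta_t/\partial\vartheta$ and $Q_t=\partial r_t/\partial\vartheta$ satisfy

$$\dot V=-(r_t\cdot D^2F)V-DF^\top Q,\qquad\dot Q=-\mathsf KQ-D\mathsf K[V\,\cdot\,]\,r_t,\qquad V_0=I,\quad Q_0=0.$$

As long as $\|V\|_{\rm op}\le2$, the second equation gives $\|Q_t\|_{\rm op}\le4K^2|r|\,t\,\mathrm e^{-t/K}$. Since $Q$ has $N$ rows, the first gives $\|\dot V\|_2\le2K|r_t|+K\sqrt N\|Q_t\|_{\rm op}$. Hence

$$\|V_t-I\|_2\le(2K^2+4\sqrt NK^5)|r|<1 .$$

These estimates therefore hold for all $t$. They show that $V_t$ converges uniformly, so $\omega$ is $C^1$ and $\|D\omega\|_2\le6\sqrt NK^5|r|$.

Put $v=\big(1-2\operatorname{dist}(\cdot,\mathcal G_{m,K})\big)_+\,\omega$, extended by zero, and $T_r=\mathrm{id}+v$. Then $v$ is Lipschitz, and $|v|$ and $\|Dv\|_2$ are at most $\kappa|r|/2\le\frac12$ almost everywhere. So $T_r$ is a bi-Lipschitz bijection. A change of variables and Gaussian integration by parts give

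$$\mathrm{KL}\big((T_r)_\#\gamma_m\,\|\,\gamma_m\big)=\int\Big(\tfrac12|v|^2+\operatorname{tr}Dv-\log\det(I+Dv)\Big)\mathrm d\gamma_m .$$

For a matrix $U$ with $\|U\|_2\le\frac12$, we have $|\operatorname{tr}U-\log\det(I+U)|\le\sum_{j\ge2}\|U\|_2^j/j\le\|U\|_2^2$. This proves (ii). ∎

*Proof of (ii).* We write $\mathcal G=\mathcal G_{m,K}$ and proceed in four steps.

*Step 1: $\gamma_m(A_m)\to0$ implies (b).* Define

$$A_m^y=\big\{\vartheta\in\mathcal G:\ |F(\vartheta)-y|\le1/\kappa,\ \ T_{F(\vartheta)-y}\,\vartheta\in A_m\big\}.$$

Substitute $r=F(\vartheta)-y$ and use the entropy inequality with Lemma 3. This gives

$$\int\gamma_m(A^y_m)\,\mathrm dy\le\int_{|r|\le1/\kappa}(T_r)_\#\gamma_m(A_m)\,\mathrm dr\le\frac{C}{\log(1/\gamma_m(A_m))}\to0 .$$

Every subsequence thus has a further one along which $\gamma_m(A_m^y)\to0$ for almost every $y$. Theorem 2(i) and dominated convergence give $\mathbf P(\theta(t)\in A^y_m)\to0$ for each fixed $t$.

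Choose $t$ with $K\mathrm e^{-t/K}\le1/\kappa$. Suppose that $E_{m,R}$ occurs, that $B(\theta,R)\subset\mathcal G$, and that $|F(\theta)-y|\le K$. By (11) and Lemma 3(i), $\theta(\infty)\in A_m$ then implies $\theta(t)\in A_m^y$. Let $m\to\infty$ and then $K\to\infty$. By (13) and the tightness of $F(\theta)-y$, we obtain (b).

*Step 2: (a) implies (b).* Put $\delta_m=\mathbf E[\pi_m(A_m\mid y)]^{1/2}$ and $B_m=\{y:\pi_m(A_m\mid y)>\delta_m\}$. Then

$$\mathbf P(y\in B_m)\le\delta_m,\qquad\gamma_m\big(A_m\setminus F^{-1}(B_m)\big)\le\delta_m .$$

Since $F(\theta(\infty))=y$ on $E_{m,R}$, Step 1 gives (b).

*Step 3: the label law is contiguous to $P_m=F_\#\gamma_m$.* Suppose that $P_m(B_m)\to0$. Step 1 applied to $F^{-1}(B_m)$ gives $\int_{B_m}\mathbf P(E_{m,R}\mid y)\,q(y)\,\mathrm dy\to0$.

Put $p_R(y)=\mathbf P(\rho\le R-1\mid y)$. By (12), $(p_R(y)-\mathbf P(E_{m,R}\mid y))_+\to0$ for each $y$. Hence $\int_{B_m}p_Rq\,\mathrm dy\to0$, and so

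$$\limsup_m\mathbf P(y\in B_m)\le\mathbf P\big(p_R(y)<1/R\big).$$

By part (i), $p_R(y)$ increases to a positive limit for every $y\in\mathcal Y$. The right-hand side therefore tends to zero as $R\to\infty$.

*Step 4: (b) implies (a).* Fix $\lambda>0$ and put $A_m'=A_m\cap\{q\circ F\ge\lambda\}$. For $\delta\le1/\kappa$, Lemma 3 and Pinsker's inequality give

$$\begin{aligned}\mathbf P(E_{m,1},\ \theta(\infty)\in A_m)&\ge\int_{|r|\le\delta}\int_{\mathcal G}q\big(F(T_r\vartheta)\big)\mathbf 1_{A'_m}(T_r\vartheta)\,\gamma_m(\mathrm d\vartheta)\,\mathrm dr\\&\ge\lambda\operatorname{vol}\{|r|\le\delta\}\,\big(\gamma_m(A'_m)-\kappa\delta-\gamma_m(\mathcal G^c)\big).\end{aligned}$$

Let $m\to\infty$, then $\delta\to0$, then $K\to\infty$. By (b) and (13), $\gamma_m(A_m')\to0$.

Now fix $\epsilon>0$. Let $B_m$ consist of the $y$ for which $\pi_m(A_m'\mid y)>\epsilon$ or $\pi_m(\{F=y\}\mid y)<1$. Then $P_m(B_m)\to0$, so $\mathbf P(y\in B_m)\to0$ by Step 3. If $y\notin B_m$ and $q(y)\ge\lambda$, we have $\pi_m(A_m\mid y)=\pi_m(A'_m\mid y)\le\epsilon$. Therefore

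$$\limsup_m\mathbf E[\pi_m(A_m\mid y)]\le\epsilon+\mathbf P(q(y)<\lambda).$$

Letting $\epsilon,\lambda\to0$ proves (a). Together with Step 1, this also proves the last assertion of the theorem. ∎

### A.5 Proof of Theorem 4

Order the data so that $x_1<\dots<x_n$ and $y_1<\dots<y_n$. Fix a realization and put $\ell_*=\lim_{t\to\infty}\mathcal L(\xi_t)$.

Let $\Gamma(z)=\partial_w\phi(z,\cdot)^\top\in L^2(\gamma;\mathbb R^p)$. This map is bounded and Lipschitz. By (N), its values at up to $n$ distinct points are linearly independent. For an increasing diffeomorphism $S$, put $\Gamma_S=(\Gamma\circ S)/S'$. With $\mathbf z=X_1^\xi(\mathbf x)$ and $S_s=X_s^\xi\circ(X_1^\xi)^{-1}$, formula (4) reads

$$\nabla\mathcal L(\xi)(s,\cdot)=\sum_i(z_i-y_i)\,\Gamma_{S_s}(z_i). \tag{14}$$

Let $I$ be a compact interval containing all coordinates of the points of $\{\ell\le\ell_*+1\}$.

**Lemma 4.** *There is $\epsilon\in(0,1)$ with the following property. If $z_1\le\dots\le z_n$, $\ \ell_*\le\ell(\mathbf z)\le\ell_*+\epsilon$ and $\|S-\mathrm{id}\|_{C^2(I)}\le\epsilon$, then*

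$$\Big\|\sum_i(z_i-y_i)\Gamma_S(z_i)\Big\|\ge\epsilon\sqrt{\ell(\mathbf z)-\ell_*}\,.$$

*Proof.* Otherwise there are counterexamples with $\epsilon\to0$ and $\mathbf z\to\mathbf z^*$. Then $\ell(\mathbf z^*)=\ell_*$ and $\sum_i(z_i^*-y_i)\Gamma(z_i^*)=0$. Partition the indices into clusters $P$ according to the value of $z_i^*$. By linear independence, this value is the mean label $\bar y_P$.

Along the sequence, let $\bar z_P$ be the mean of the $z_i$ in $P$, and put

$$\alpha=\max_P|\bar z_P-\bar y_P|,\qquad\beta=\max_P\max_{i,j\in P}|z_i-z_j| .$$

Both tend to zero. Expanding the squares gives

$$\ell(\mathbf z)-\ell_*=\sum_P\Big[\frac{|P|}2(\bar z_P-\bar y_P)^2+\frac12\sum_{i\in P}(z_i-\bar z_P)^2-\frac1{|P|}\sum_{\substack{i,j\in P\\ i<j}}(z_j-z_i)(y_j-y_i)\Big].$$

The $z_i$ are ordered and the labels are strictly increasing. Hence $0\le\ell(\mathbf z)-\ell_*\le C(\alpha^2+\beta^2)-c\beta$. Far enough along the sequence, this forces $\beta\le C\alpha^2$ and $\ell(\mathbf z)-\ell_*\le C\alpha^2$.

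The maps $\Gamma_S$ are uniformly Lipschitz on $I$, so

$$\sum_i(z_i-y_i)\Gamma_S(z_i)=\sum_P|P|(\bar z_P-\bar y_P)\,\Gamma_S(\bar z_P)+O(\beta).$$

The vectors $\Gamma_S(\bar z_P)$ converge to linearly independent vectors. The norm of the sum is thus at least $c\alpha-C\alpha^2$. Eventually this is at least a fixed positive multiple of $\sqrt{\ell(\mathbf z)-\ell_*}$, a contradiction. ∎

By (3), $S_s=\Phi_s\circ(Y_s\circ Y_1^{-1})\circ\Phi_1^{-1}$. On a fixed neighborhood of $\Phi_1^{-1}(I)$, the $C^2$-norm of the vector field in (3) has integral at most $C\sqrt{1-s}\,\|\xi\|$ over $[s,1]$. Also $\Phi_s\to\Phi_1$ locally in $C^\infty$ as $s\to1$. So there is $c>0$, independent of $\xi$, such that

$$\|S_s-\mathrm{id}\|_{C^2(I)}\le\epsilon\qquad\text{whenever }\ 1-s\le c(1+\|\xi\|)^{-2}.$$

The map $X_1^\xi$ is increasing, so Lemma 4 applies to (14) for these $s$ once $\mathcal L(\xi_t)\le\ell_*+\epsilon$. Integrating in $s$ gives, for all large $t$,

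$$\|\nabla\mathcal L(\xi_t)\|\ge c\,\frac{\sqrt{\mathcal L(\xi_t)-\ell_*}}{1+\|\xi_t\|}.$$

If $\mathcal L(\xi_t)$ reaches $\ell_*$, the flow is constant from then on. Otherwise, arguing as in [10, Corollary 2.5],

$$\frac{\mathrm d}{\mathrm dt}\log(1+\|\xi_t\|)\le\frac{\|\nabla\mathcal L(\xi_t)\|^2}{c\sqrt{\mathcal L(\xi_t)-\ell_*}}=-\frac2c\,\frac{\mathrm d}{\mathrm dt}\sqrt{\mathcal L(\xi_t)-\ell_*}\,.$$

In both cases $\xi_t$ is bounded. By Theorem 3(i), $\lim_R\liminf_m\mathbf P(E_{m,R})=1$ for each $y\in\mathcal Y$. Fatou's lemma gives the same for random labels, and the last assertion follows from Theorem 3(ii). ∎
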